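# A Short Proof of the Fast Rate for Averaged TD(0) in the Stochastic Continuous Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the variance-corrected TD(0) algorithm of Kobeissi and Bach, which learns the value function of a diffusion from transitions with vanishing time steps. Their main theorem gives a rate of order $1/k$ for the averaged iterates, with a constant learning step and with constants independent of the smallest eigenvalue of the problem. We give a short proof. First, two one-line inductions bound the iterates in mean square. Then we sum the recursion and take its inner product with the averaged iterate, which eliminates the antisymmetric part of the mean matrix. No perturbation expansion, matrix power or spectral estimate is needed. Both cases of the theorem follow from one inequality, which also improves the loss $k^{\varepsilon}$ of the second case to $\ln^2 k$.

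## 1 Introduction

Temporal-difference learning (TD) [14] estimates a value function from observed transitions. When the transitions come from a diffusion, the variance of the rescaled temporal difference diverges as the time step vanishes. Kobeissi and Bach [6] removed this divergence with a centered correction. They proved in [6, Theorem 4.4] that the averaged corrected algorithm converges as fast as averaged stochastic gradient descent (SGD) for least squares.

Three features make this theorem delicate. The limiting mean matrix $H$ is not symmetric. The updates are biased, and their law changes at each iteration. Finally, the constants must not involve the smallest eigenvalue of $S=(H+H^\top)/2$.

Our proof rests on one observation. Let $\eta_i$ be the error at iteration $i$ and $\bar\eta_k$ its average. Summing the recursion gives

$$H\bar\eta_k=\frac{\eta_0-\eta_k}{\gamma k}+\text{averaged noise}.$$

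Solving this equation for $\bar\eta_k$ applies $H^{-1}$ to $\eta_0-\eta_k$, which brings in the smallest eigenvalue. We multiply it by $\bar\eta_k^\top$ instead. The left-hand side becomes $\bar\eta_k^\top S\bar\eta_k$, which is exactly the loss. The first term on the right is then of order $1/(\gamma k)$ as soon as the iterates are bounded in mean square.

### 1.1 Related literature

**Temporal-difference learning.** To our knowledge, the only existing proof of the theorem is that of [6] and its revised version [7]. Fast rates that depend on the conditioning are given in [9] and, for Markovian samples, by Lee and Orabona [10], who also start by bounding the iterates. Kobeissi and Berthier [8] obtain a fast rate free of the conditioning for discrete-time TD(0) with i.i.d. samples. Their bound is sharper than ours in that setting, but it does not cover biased updates with varying laws. We borrow from Tsitsiklis and Van Roy [15] the positivity of the mean TD matrix under stationary sampling.

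**Stochastic iterative methods.** The summed recursion is due to Polyak and Juditsky [13]. Bach and Moulines [2] proved the rate $1/k$ for least squares without strong convexity, using the expansion of [1], and [6] adapts their proof. Shorter analyses of least squares appear in [5, 12]. The closest to ours is that of Jain et al. [5]. They bound the covariance of the iterates by a multiple of $\gamma I$, as we do, and deduce the variance of the average by summing powers of the symmetric matrix $I-\gamma H$.

**Discretization of diffusions.** We compare stationary measures through a Poisson equation, following Mattingly, Stuart and Tretyakov [11].

### 1.2 Contributions

We prove both cases of [6, Theorem 4.4] without invoking any lemma of that paper. Three parts of the original argument disappear.

- The error was expanded into $k$ auxiliary processes, with three families of covariance bounds proved by a double induction. We bound only the mean and covariance of the iterate itself.
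- Non-symmetry was handled by commutator inequalities, estimates on $I-(I-\gamma H)^k$ and a study of complex eigenvalues. One inner product replaces them.
- The biases produced an exponential factor, which had to be tuned separately in the two cases. Here their squares simply add up.

As a by-product, the second case improves from $k^{\varepsilon-1}$ to $(\ln k)^2/k$, and the admissible learning steps no longer depend on $\varepsilon$. The only external results we use are classical facts on elliptic equations, stated in Appendix B.

## 2 Context

### 2.1 Dynamics and observations

We work in the setting of [6, Section 4]. On the torus $\mathbb T^d$, consider the diffusion $dX_t=b(X_t)dt+\sigma dW_t$, where $\sigma>0$ is constant. Its generator is $\mathcal G=\frac{\sigma^2}{2}\Delta+b\cdot\nabla$ and its stationary law is $m$. For a reward $r$ and a discount rate $\rho>0$, the value function solves $(\rho-\mathcal G)V=r$.

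Let $(\Delta t_i)_{i\ge0}$ be positive time steps tending to zero, and let $\bar h=\sup_i\Delta t_i$. The $i$-th observation is

$$X_i'=X_i+\Delta t_i\,b(X_i)+\sigma\sqrt{\Delta t_i}\,\xi_i. \tag{1}$$

The variables $X_0,\xi_0,X_1,\xi_1,\dots$ are independent. The $\xi_i$ are copies of a centered vector $\xi$ with identity covariance. The law of $X_i$ is stationary for the transition (1), so $X_i$ and $X_i'$ have the same law on the torus. Functions on the torus are identified with periodic functions, and increments are computed in $\mathbb R^d$.

### 2.2 The corrected temporal difference

Given a parametrized function $v(x,\theta)$, a deterministic $\theta_0$ and a learning step $\gamma>0$, the algorithm and its average are

$$\theta_{i+1}=\theta_i-\gamma\,\delta_i\nabla_\theta v(X_i,\theta_i),\qquad \bar\theta_k=\frac1k\sum_{i=0}^{k-1}\theta_i, \tag{TD0}$$

where

$$\delta_i=\frac{v(X_i,\theta_i)-e^{-\rho\Delta t_i}v(X_i',\theta_i)+\big(X_i'-X_i-\Delta t_i\,b(X_i)\big)\cdot\nabla_xv(X_i,\theta_i)}{\Delta t_i}-r(X_i).$$

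## 3 Linear setting

### 3.1 Assumptions

- **H1** We have $v(x,\theta)=v_\theta(x)=\theta^\top\varphi(x)$, where $\varphi:\mathbb T^d\to\mathbb R^n$ has linearly independent coordinates.
- **H2** The drift $b$ and the reward $r$ are of class $C^4$.
- **H3** The map $\varphi$ is of class $C^6$.
- **H4** We have $\mathbb E|\xi|^4<\infty$, and the third moments of $\xi$ vanish.

The first three assumptions are those of [6], where linear independence is implicit in the use of $H^{-1}$. Assumption **H4** includes Gaussian noise, for which the proof in [6] is written (see its Lemma B.1). The theorem is false if only the first two moments of $\xi$ are prescribed; see Appendix C.1.

Define

$$H=\int\varphi\,\big((\rho-\mathcal G)\varphi\big)^\top dm,\qquad S=\frac{H+H^\top}{2},\qquad H\theta^*=\int r\varphi\,dm.$$

By Lemma B.2, $S$ is positive definite, so $\theta^*$ is well defined. Writing $|p|_S^2=p^\top Sp$, the same lemma identifies the loss as

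$$\ell(\theta):=\int\Big(\rho\,(v_\theta-v_{\theta^*})^2+\frac{\sigma^2}{2}|\nabla v_\theta-\nabla v_{\theta^*}|^2\Big)dm=|\theta-\theta^*|_S^2.$$

As in the proof of [6, Lemma B.4], we use the norm-equivalence constant

$$K=\sup_{p\ne0}\frac{\|v_p\|_{C^6}}{|p|_S}.$$

It depends on the features only through their span. In particular, a change of basis can make the smallest eigenvalue of $S$ arbitrarily small without changing $K$.

### 3.2 Averaging method with a constant learning step

**Theorem 3.1.** *Assume* **H1**–**H4**. *There exist $C,R>0$ such that, for $0<\gamma\le R^{-2}$ and $k\ge1$,*

$$\mathbb E\,\ell(\bar\theta_k)\le\frac{4|\theta_0-\theta^*|^2}{\gamma k}+\frac{C\big(n+\operatorname{tr}(HH^{-\top})\big)}{k}\Big(1+\sum_{i=0}^{k-1}\Delta t_i^2\Big)^2.$$

*The constant $R$ depends only on $d,\rho,\sigma,\bar h,\|b\|_\infty,\mathbb E|\xi|^4$ and $\|\varphi\|_{C^2}$. The constant $C$ depends in addition on $b$, $r$ and upper bounds for $\|\varphi\|_{C^6}$, $K$, $|\theta_0|$ and $|\theta^*|$. Neither has any further dependence on $k$, $\gamma$, $n$ or the smallest eigenvalue of $S$.*

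The proof is in Appendix A. Since $(1+a\ln(1+k))^2=O(k^\varepsilon)$ for all $a,\varepsilon>0$, the theorem of Kobeissi and Bach follows at once.

**Corollary 3.2** (Theorem 4.4 of [6]). *Assume* **H1**–**H4**. *If $\sum_i\Delta t_i^2<\infty$, there exists $C>0$ such that, for $0<\gamma\le R^{-2}$ and $k\geq1$,*

$$\mathbb E\,\ell(\bar\theta_k)\le\frac{C}{\gamma k}+\frac{C\big(n+\operatorname{tr}(HH^{-\top})\big)}{k}.$$

*If instead $\sum_{i<k}\Delta t_i^2\le a\ln(1+k)$ for all $k$, then for each $\varepsilon>0$ there exists $C>0$ such that, for the same $\gamma$ and $k$,*

$$\mathbb E\,\ell(\bar\theta_k)\le\frac{C}{\gamma k}+\frac{C\big(n+\operatorname{tr}(HH^{-\top})\big)}{k^{1-\varepsilon}}.$$

**Remark 3.3.** In [6], the left-hand side is printed as $\mathbb E[v(X,\bar\theta_k)-v(X,\theta^*)]$. This is a misprint: the proof there bounds $\mathbb E|\bar\theta_k-\theta^*|_S^2$, the revised version [7] states the result with $\ell$, and the unsquared inequality fails (Appendix C.1). The dimension written $d$ in that bound is the size of $H$, which is $n$ here.

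## 4 Conclusion

The fast rate of averaged corrected TD(0) follows from the mean-square boundedness of its iterates, once the summed recursion is tested against the average. The diffusion enters through three facts. The correction bounds the second moment of the temporal difference, stationarity makes each mean matrix nonnegative, and the discretization has weak order one.

# A Proof of the main results

## A.1 A bound for biased linear recursions

**Theorem A.1.** *Let $(A_i,\zeta_i)_{i\ge0}$ be independent square-integrable pairs in $\mathbb R^{n\times n}\times\mathbb R^n$, and set $Q_i(p)=p^\top\mathbb E[A_i]p$. Let $R,\tau>0$ and $e_i\ge0$, and let $H$ be a matrix whose symmetric part satisfies $0\prec S\preceq R^2I$. Assume that, for all $i\geq0$ and $p,z\in\mathbb R^n$,*

$$\mathbb E|A_i^\top p|^2\le R^2Q_i(p),\qquad \mathbb E(p^\top\zeta_i)^2\le\tau^2Q_i(p), \tag{2}$$

$$|p^\top(\mathbb E[A_i]-H)z|\le e_i|p|_S|z|_S,\qquad |p^\top\mathbb E\zeta_i|\le\tau e_i|p|_S. \tag{3}$$

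*Let $\eta_0$ be deterministic and $\eta_{i+1}=\eta_i-\gamma(A_i\eta_i+\zeta_i)$, with $0<\gamma\le R^{-2}$. Then, for $k\ge1$, $\bar\eta_k=\frac1k\sum_{i<k}\eta_i$ and $T=\sum_{i<k}e_i^2$,*

$$\mathbb E|\bar\eta_k|_S^2\le\frac{4|\eta_0|^2}{\gamma k}+\frac{240\,n\,(R^2|\eta_0|^2+\tau^2)(1+T)^2}{k}.$$

*Proof.* Let $\mu_i=\mathbb E\eta_i$, and let $\nu_i$ be the operator norm of $\operatorname{Cov}(\eta_i)$. Set

$$B=|\eta_0|^2+4\gamma\tau^2T,\qquad s=R\sqrt B+\tau,\qquad M=B+\gamma ns^2.$$

We use two elementary inequalities. The first is

$$|p^\top\mathbb E\zeta_i|\le2\tau e_i\sqrt{Q_i(p)}. \tag{4}$$

If $e_i\ge\frac12$, it follows from (2). If $e_i<\frac12$, it follows from (3), which also gives $|p|_S^2\le2Q_i(p)$.

The second holds for any square-integrable pair $(q,w)\in\mathbb R^n\times\mathbb R$ independent of $\eta_i$, because the cross term vanishes:

$$\mathbb E\big(q^\top(\eta_i-\mu_i)+w\big)^2\le\nu_i\,\mathbb E|q|^2+\mathbb Ew^2. \tag{5}$$

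*First step: bounding the iterates.* Fix $i<k$ and a unit vector $p$. Set $q=p-\gamma A_i^\top p$ and $t=\gamma Q_i(p)$, so that $p^\top\eta_{i+1}=q^\top\eta_i-\gamma p^\top\zeta_i$. By (2) and $\gamma R^2\le1$,

$$\mathbb E|q|^2=1-2t+\gamma^2\mathbb E|A_i^\top p|^2\le1-t,$$

and $0\le t\le1$. For the mean, independence, (4) and the Cauchy–Schwarz inequality give

$$p^\top\mu_{i+1}\le\sqrt{1-t}\,|\mu_i|+\sqrt t\cdot2\sqrt\gamma\,\tau e_i\le\big(|\mu_i|^2+4\gamma\tau^2e_i^2\big)^{1/2}.$$

Maximizing over $p$ and iterating, we obtain $|\mu_i|^2\le B$ for all $i\le k$. Hence, by (2) and Minkowski's inequality,

$$\mathbb E\big(p^\top(A_i\mu_i+\zeta_i)\big)^2\le s^2Q_i(p). \tag{6}$$

By homogeneity, (6) holds for every $p\in\mathbb R^n$.

For the covariance, write $p^\top\eta_{i+1}-p^\top\mu_i=q^\top(\eta_i-\mu_i)-\gamma p^\top(A_i\mu_i+\zeta_i)$. Then (5) and (6) give

$$\operatorname{Var}(p^\top\eta_{i+1})\le(1-t)\,\nu_i+t\,\gamma s^2\le\max(\nu_i,\gamma s^2).$$

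Since $\nu_0=0$, we conclude that

$$\nu_i\le\gamma s^2\quad\text{and}\quad\mathbb E|\eta_i|^2\le|\mu_i|^2+n\nu_i\le M\qquad\text{for all }i\le k. \tag{7}$$

*Second step: testing against the average.* Decompose $A_i\eta_i+\zeta_i=H\eta_i+\beta_i+\chi_i$, where

$$\beta_i=(\mathbb E[A_i]-H)\eta_i+\mathbb E\zeta_i,\qquad\chi_i=(A_i-\mathbb E[A_i])\eta_i+\zeta_i-\mathbb E\zeta_i.$$

With bars denoting averages over $0\le i<k$, the recursion sums to

$$H\bar\eta_k=\frac{\eta_0-\eta_k}{\gamma k}-\bar\chi_k-\bar\beta_k.$$

Multiply by $\bar\eta_k^\top$ and apply Young's inequality:

$$|\bar\eta_k|_S^2\le\frac{\bar\eta_k^\top(\eta_0-\eta_k)}{\gamma k}+\frac12|\bar\eta_k|_S^2+|\bar\chi_k|_{S^{-1}}^2+|\bar\beta_k|_{S^{-1}}^2.$$

By (7) and convexity, $\eta_0$, $\eta_k$ and $\bar\eta_k$ all have second moment at most $M$. Therefore

$$\mathbb E|\bar\eta_k|_S^2\le\frac{4M}{\gamma k}+2\,\mathbb E|\bar\chi_k|_{S^{-1}}^2+2\,\mathbb E|\bar\beta_k|_{S^{-1}}^2. \tag{8}$$

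*Third step: bounding the noise and the bias.* The vector $\chi_i$ is $A_i\eta_i+\zeta_i$ minus its conditional mean given the past. Apply (5) with $q=A_i^\top p$ and $w=p^\top(A_i\mu_i+\zeta_i)$, then use (2), (6), (7) and (3):

$$\mathbb E(p^\top\chi_i)^2\le\mathbb E\big(p^\top(A_i\eta_i+\zeta_i)\big)^2\le(\gamma R^2+1)s^2Q_i(p)\le2s^2(1+e_i)|p|_S^2.$$

Sum this over the $n$ columns $p$ of $S^{-1/2}$. Since martingale differences are orthogonal and $2(1+e_i)\le3(1+T)$, we get

$$\mathbb E|\bar\chi_k|_{S^{-1}}^2\le\frac{3ns^2(1+T)}{k}.$$

Next, (3) and $S\preceq R^2I$ give $|\beta_i|_{S^{-1}}\le e_i(\tau+R|\eta_i|)$. Also, $\tau^2+R^2M\le(1+n)s^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\bar\beta_k|_{S^{-1}}^2\le\frac{T}{k^2}\sum_{i<k}\mathbb E(\tau+R|\eta_i|)^2\le\frac{4ns^2T}{k}.$$

Substituting into (8) and using $\tau\le s$ yields

$$\mathbb E|\bar\eta_k|_S^2\le\frac{4|\eta_0|^2}{\gamma k}+\frac{ns^2(10+30T)}{k}.$$

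Finally, $s^2\le2R^2B+2\tau^2\le8(R^2|\eta_0|^2+\tau^2)(1+T)$. □

## A.2 Proof of Theorem 3.1

From now on, $C$ denotes a constant with the dependencies allowed in Theorem 3.1, which may change between occurrences. The same convention applies to $O(\cdot)$.

*Proof.* Fix $i$, write $h=\Delta t_i$, and set

$$\psi_i=h^{-1}\big(\varphi(X_i)-e^{-\rho h}\varphi(X_i')+\sigma\sqrt h\,D\varphi(X_i)\xi_i\big).$$

Then $\delta_i=\psi_i^\top\theta_i-r(X_i)$. Thus $\eta_i=\theta_i-\theta^*$ follows the recursion of Theorem A.1, with

$$A_i=\varphi(X_i)\psi_i^\top,\qquad\zeta_i=\big(\psi_i^\top\theta^*-r(X_i)\big)\varphi(X_i).$$

*First step: checking (2).* With $Y=X_i'-X_i$, we can rewrite

$$\psi_i=\frac{1-e^{-\rho h}}{h}\varphi(X_i')-D\varphi(X_i)b(X_i)-\frac{\varphi(X_i+Y)-\varphi(X_i)-D\varphi(X_i)Y}{h}.$$

By Taylor's inequality,

$$|\psi_i|\le c\,\|\varphi\|_{C^2}(1+|\xi_i|^2), \tag{9}$$

where $c$ depends only on $d,\rho,\sigma,\bar h$ and $\|b\|_\infty$.

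The correction term is centered given $X_i$, and $X_i'$ has the same law as $X_i$. As in [15], the Cauchy–Schwarz inequality then gives

$$Q_i(p)=\frac{\mathbb E[v_p(X_i)^2]-e^{-\rho h}\,\mathbb E[v_p(X_i)v_p(X_i')]}{h}\ge\rho e^{-\rho\bar h}\,\mathbb E[v_p(X_i)^2]. \tag{10}$$

Moreover,

$$|A_i^\top p|=|v_p(X_i)|\,|\psi_i|,\qquad|p^\top\zeta_i|\le|v_p(X_i)|\big(|\theta^*||\psi_i|+\|r\|_\infty\big).$$

Since $\xi_i$ is independent of $X_i$ and has a fourth moment, (9) and (10) imply (2), with $R$ as in the statement and $1\le\tau\le C$. By Lemma B.2, $\|S\|$ is bounded in terms of $d,\rho,\sigma$ and $\|\varphi\|_{C^1}$. We may therefore enlarge $R$ so that $S\preceq R^2I$.

*Second step: checking (3).* The first estimate of Lemma B.1 gives

$$\mathbb E[\psi_i^\top z\mid X_i]=(\rho-\mathcal G)v_z(X_i)+O(h\|v_z\|_{C^4}).$$

Multiply by $v_p(X_i)$ and take expectations. The second estimate of Lemma B.1, applied to $v_p\,(\rho-\mathcal G)v_z$ and to $v_pr$, yields

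$$p^\top\mathbb E[A_i]z=p^\top Hz+O(h\|v_p\|_{C^4}\|v_z\|_{C^6}),$$

$$\mathbb E[v_p(X_i)r(X_i)]=p^\top H\theta^*+O(h\|v_p\|_{C^4}).$$

Taking $z=\theta^*$ and subtracting gives $|p^\top\mathbb E\zeta_i|\le Ch\|v_p\|_{C^4}$. By the definition of $K$, both inequalities in (3) hold with $e_i=C\Delta t_i$.

Theorem A.1 now gives the desired bound with $n$ in place of $n+\operatorname{tr}(HH^{-\top})$. The trace inequality of Lemma B.2 completes the proof. □

# B Technical lemmas

We use the following classical consequences of the maximum principle, the Fredholm alternative and the Schauder estimates; see [3, Chapter 3] and [4, Chapters 3, 5 and 6]. For $b\in C^4(\mathbb T^d)$ and $\sigma>0$:

- The stationary law is unique. It has a positive $C^2$ density, also written $m$, which satisfies $\frac{\sigma^2}{2}\Delta m-\operatorname{div}(bm)=0$.
- For $f\in C^4$, the equation $\mathcal Gu=f-\int f\,dm$ has a solution with $\|u\|_{C^4}\le C\|f\|_{C^4}$, where $C$ depends only on $d$, $b$ and $\sigma$.

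## B.1 Weak error of the discretization

**Lemma B.1.** *For $f\in C^4(\mathbb T^d)$ and $h=\Delta t_i$,*

$$\big|\mathbb E[f(X_i')\mid X_i]-f(X_i)-h\,\mathcal Gf(X_i)\big|\le Ch^2\|f\|_{C^4},\qquad\Big|\mathbb Ef(X_i)-\int f\,dm\Big|\le Ch\|f\|_{C^4}.$$

*Proof.* Given $X_i$, the increment $Y=hb(X_i)+\sigma\sqrt h\,\xi_i$ has mean $hb(X_i)$ and second-moment matrix $\sigma^2hI+O(h^2)$. By **H4**, its third moments and the expectation of $|Y|^4$ are $O(h^2)$. Taylor's formula with a fourth-order remainder gives the first estimate.

For the second, we argue as in [11]. Apply the first estimate to the solution $u$ of $\mathcal Gu=f-\int f\,dm$, and take expectations. Since $\mathbb Eu(X_i')=\mathbb Eu(X_i)$, we obtain $|\mathbb E\,\mathcal Gu(X_i)|\le Ch\|u\|_{C^4}\le Ch\|f\|_{C^4}$. □

## B.2 The limiting matrix

The integration by parts below also appears in [6, Lemma B.2].

**Lemma B.2.** *Let $J=\frac{\sigma^2}{2}\nabla\ln m-b$ and $\kappa=1+\sqrt{2/(\rho\sigma^2)}\,\|J\|_\infty$. Then $S$ is positive definite, and*

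$$|p|_S^2=\int\Big(\rho v_p^2+\frac{\sigma^2}{2}|\nabla v_p|^2\Big)dm,\qquad n+\operatorname{tr}(HH^{-\top})\ge\frac{2n}{\kappa^2}.$$

*Proof.* Integrating the Laplacian by parts gives

$$p^\top Hz=\int\Big(\rho v_pv_z+\frac{\sigma^2}{2}\nabla v_p\cdot\nabla v_z+v_p\,J\cdot\nabla v_z\Big)dm.$$

When $z=p$, the last term integrates to zero because $\operatorname{div}(Jm)=0$. This proves the identity, and $S\succ0$ follows from **H1**. The Cauchy–Schwarz inequality then gives $|p^\top Hz|\le\kappa|p|_S|z|_S$.

Thus $\widetilde H=S^{-1/2}HS^{-1/2}$ has symmetric part $I$ and norm at most $\kappa$. For a unit vector $u=\widetilde Hz$, we get $u^\top\widetilde H^{-1}u=|z|^2\ge\kappa^{-2}$. Summing over an orthonormal basis,

$$n+\operatorname{tr}(HH^{-\top})=2\operatorname{tr}(SH^{-\top})=2\operatorname{tr}(\widetilde H^{-1})\ge2n\kappa^{-2}.\qquad\square$$

# C Complementary results

This appendix concerns the scope of the theorem and is not used in its proof.

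## C.1 Two examples on the formulation

Take $d=1$, $b=0$, $X_j$ uniform on the torus, and the square-summable time steps $h_j=(j+1)^{-2/3}$. Both examples reduce to a complex recursion

$$z_{j+1}=z_j-\gamma(\lambda_jz_j-1),\qquad j^\alpha(\lambda-\lambda_j)\to c\ne0,$$

with $\lambda>0$ and $0<\alpha<1$. The sequence $u_j=j^\alpha(z_j-1/\lambda)$ satisfies $u_{j+1}=(1-\gamma\lambda+o(1))u_j+\gamma c/\lambda+o(1)$. For every $0<\gamma<1/\lambda$, it therefore converges to $c/\lambda^2$, and

$$\bar z_k-\frac1\lambda\sim\frac{c\,k^{-\alpha}}{(1-\alpha)\lambda^2}.$$

**The error must be squared.** Take $\varphi=r=1$. Then $z_j=\theta_j$, $\lambda_j=(1-e^{-\rho h_j})/h_j$ and $\lambda=\rho$. We obtain $\bar\theta_k-\theta^*\sim\frac32k^{-2/3}$, which is not $O(1/k)$.

**Two moments of the noise do not suffice.** Take $\varphi(x)=\sqrt2(\cos2\pi x,\sin2\pi x)$ and $r(x)=\sqrt2\cos2\pi x$, and let $\xi$ be bounded with $\mathbb E\xi^3\ne0$. Write $\mathbb E\,v_{\theta_j}(x)=\sqrt2\operatorname{Re}(z_je^{2\pi\mathrm ix})$. The features are orthonormal, so the recursion holds with

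$$\lambda_j=\frac{1-e^{-\rho h_j}\,\mathbb Ee^{2\pi\mathrm i\sigma\sqrt{h_j}\xi}}{h_j}=\rho+2\pi^2\sigma^2+\frac{\mathrm i(2\pi\sigma)^3\,\mathbb E\xi^3}{6}\sqrt{h_j}+O(h_j).$$

Here $\lambda=\rho+2\pi^2\sigma^2$ and $\alpha=\frac13$. By Jensen's inequality, $\mathbb E\,\ell(\bar\theta_k)\ge\lambda|\bar z_k-1/\lambda|^2$, which is of order $k^{-2/3}$.

## C.2 Approximately stationary observations

Suppose that the law of $X_i$ is not stationary but satisfies the second estimate of Lemma B.1, a relaxation mentioned in [6, Section 2.2]. Corollary 3.2 still holds, with different constants.

Indeed, (3) and (9) are unchanged. Choose $i_0$ such that $e_i\le\frac12$ for all $i\ge i_0$. For these indices, the assumed estimate applied to $v_p^2$ gives

$$\mathbb E[v_p(X_i)^2]\le C|p|_S^2\le2C\,Q_i(p),$$

which replaces (10). We can therefore apply Theorem A.1 from time $i_0$, conditionally on $\eta_{i_0}$.

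By (9), $\max_{i\le i_0}\mathbb E|\eta_i|^2$ is bounded uniformly in $\gamma\le R^{-2}$. This controls the new initial condition, and the first $i_0$ iterates contribute only $O(k^{-2})$ to the squared error of the average. The constant $R$ now also depends on $K$ and on the constant in the assumed estimate, and $C$ also depends on $i_0$.
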